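\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\LS}{\mathrm{LS}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of Metric Recovery from\\ Limited Pairwise Preference Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of learning a Mahalanobis distance on $\RR^d$ from a crowd whose members each compare only a few pairs of items. Wang, So and Vinayak showed that this is impossible for generic items, but possible for items clustered on low-dimensional subspaces: one estimates the metric on each subspace and combines the estimates by least squares. Their error bound is proved by decomposing a pseudoinverse into blocks and applying a vector concentration inequality derived from Lieb's concavity theorem. We give a self-contained proof that needs only an orthogonal projection, the convexity of $e^z$, a Gaussian average and Markov's inequality. It has explicit constants and improves the factor $d\sqrt{\log(2d/p)}$ in their bound to $O(d+\sqrt{\log(1/p)})$, where $p$ is the failure probability. We also give short proofs of their impossibility theorem and their conditions for exact recovery.
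\end{abstract}

\section{Introduction}
\label{sec:intro}

Preferences carry information about how people perceive similarity. In the ideal point model \citep{coombs1950}, items and users are points of $\RR^d$, and the user at $u$ ranks item $x$ above item $x'$ when
\[
\|x-u\|_M<\|x'-u\|_M,\qquad\text{where }\|z\|_M^2=z^\top Mz.
\]
The positive-definite matrix $M$ is common to all users. The learner sees the items and the comparisons, but neither $M$ nor the users' locations.

\citet{wang2024} asked whether $M$ can be learned when each user makes far fewer than $d$ comparisons. For generic items, they proved that it cannot. For items lying on $n$ suitable subspaces, they proposed estimating $M$ on each subspace and fitting one matrix $\hat M$ to the results. Their main recovery theorem says that if the subspace estimates have error at most $\varepsilon$ and bias at most $\gamma$, then with probability at least $1-p$,
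\begin{equation}\label{eq:original}
\|\hat M-M\|_{\mathrm F}\le \frac{c}{\sigma_{\min}(\Pi)}\left(\gamma\sqrt n+\varepsilon d\sqrt{\log\frac{2d}{p}}\right).
\end{equation}
Here $c$ is an unspecified universal constant, and $\Pi$ is the linear map that restricts a matrix to the subspaces.

Their proof splits the pseudoinverse $\Pi^+$ into one block per subspace, so that the noise becomes a sum of independent random matrices. It bounds each summand through a Schatten norm, applies a vector concentration inequality, and then reassembles the Schatten norms. This leads to our question:
\begin{center}
\emph{Does the recovery guarantee have a short proof from first principles?}
\end{center}

It does, if the error is measured after applying $\Pi$. Least squares is then an orthogonal projection onto a space of dimension at most $d^2$. The noise is small along each fixed direction of that space, and one average over a Gaussian direction bounds the length of its projection.

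\paragraph{Contributions} We reprove both theorems of \citet{wang2024}, along with their conditions for exact recovery. No proof below quotes a lemma of theirs or a concentration theorem.
\begin{enumerate}
\item We prove the impossibility theorem by interpolating along a spanning forest, with no rank computations (Section~\ref{sec:impossible}).
\item For items clustered on subspaces:
\begin{itemize}
\item we derive the conditions for exact recovery from unquantized responses (Section~\ref{sec:exact});
\item as our main result, we give a three-step proof of a sharper form of \eqref{eq:original}, which implies \eqref{eq:original} with $c=4$ (Section~\ref{sec:approx}).
\end{itemize}
\end{enumerate}

\subsection{Related work}

Metric learning is surveyed by \citet{kulis2013}. Learning a metric together with an ideal point was proposed by \citet{xu2020} for one user. \citet{canal2022} treated many users and proved identifiability and recovery results with on the order of $d$ comparisons each. We use their linear reparametrization of the responses.

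The closest work is \citet{wang2024}. The definitions and the algorithm below are theirs, as are the statements of the theorems and propositions, apart from the sharper bound in Theorem~\ref{thm:main}. We keep three ideas from their proofs: passing to a spanning forest, giving all users a common set of queries plus one more, and separating bias from noise. We know of no later proof of their theorems.

The probabilistic ideas we use are also known. The scalar exponential moment bound is due to \citet{hoeffding1963}. Averaging such a bound over a Gaussian direction is the method of mixtures \citep[see][]{delapena2004}. In particular, \citet{hsu2012} use it to prove a tail inequality for quadratic forms, which they apply to fixed-design regression. Our last step is their argument in its easiest case, an orthogonal projection, where one fixed variance suffices and no spectral decomposition or optimization is needed. What we add is the observation that this case already gives all of \eqref{eq:original}, and more. By comparison, \citet{wang2024} invoke Corollary~7 of \citet{jin2019}, which is proved from Lieb's concavity theorem in the form given by \citet{tropp2012}. Substituting the Hilbert space inequality of \citet{pinelis1994} would avoid Lieb's theorem, but would keep both the block decomposition and the appeal to a vector concentration theorem.

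\section{Preliminaries}
\label{sec:prelim}

\paragraph{Responses as differences of a quadratic} For a symmetric matrix $A$ and a vector $w$, put
\[
h_{A,w}(x)=x^\top Ax+\langle w,x\rangle .
\]
A user with ideal point $u$ has \emph{pseudo-ideal point} $v=-2Mu$ \citep{canal2022}. Since $M$ is invertible, every $v\in\RR^d$ arises in this way. The user's \emph{unquantized response} to the pair $(x,x')$ is
\[
\|x-u\|_M^2-\|x'-u\|_M^2=h_{M,v}(x)-h_{M,v}(x'),
\]
and a \emph{binary response} is a noisy version of its sign. A list of pairs $(x_i,x_i')_{i=1}^m$ defines a \emph{design} $D$, the linear map given by $D(A,w)_i=h_{A,w}(x_i)-h_{A,w}(x_i')$.

\paragraph{Notation} We write $\Sym(\RR^d)$ for the symmetric $d\times d$ matrices and $\Sym^+(\RR^d)$ for the positive-definite ones. Matrices have inner product $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$, and the inner product of two tuples is the sum over their components. The norm $\|\cdot\|$ always comes from the inner product, so for matrices it is the Frobenius norm. Logarithms are natural.

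\section{Impossibility for generic items}
\label{sec:impossible}

Each user brings $d$ unknowns of their own. If the items are generic, these unknowns can account for any $d$ responses, whichever metric is proposed.

\begin{definition}
Items $\Xcal\subset\RR^d$ have \emph{generic pairwise relations} if, in every forest on $\Xcal$ with at most $d$ edges, the differences $x-x'$ along the edges form a linearly independent family.
\end{definition}

\begin{theorem}[{\citealp[Section~3]{wang2024}}]\label{thm:impossible}
Let $M\in\Sym^+(\RR^d)$. For each user $k\in\NN$, let $v_k\in\RR^d$, and let $D_k$ be a design of at most $d$ pairs whose items have generic pairwise relations. Then for every $M'\in\Sym^+(\RR^d)$ there are vectors $v_k'\in\RR^d$ with
\[
D_k(M',v_k')=D_k(M,v_k)\qquad\text{for all }k\in\NN .
\]
\end{theorem}

The proof is in Appendix~\ref{app:impossible}. Thus even exact responses from infinitely many users exclude no metric.

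\section{Exact recovery from subspaces}
\label{sec:exact}

On a subspace of dimension $r$, a user has only $r$ unknowns. To see this, let the columns of $B\in\RR^{d\times r}$ be an orthonormal basis of a subspace $V$. Then
\begin{equation}\label{eq:restrict}
h_{M,v}(Bz)=h_{Q,B^\top v}(z),\qquad\text{where }Q=B^\top MB .
\end{equation}
Comparisons inside $V$ therefore follow the same model in $\RR^r$, with the \emph{subspace metric} $Q\in\Sym^+(\RR^r)$ in place of $M$.

\subsection{Learning on one subspace}

\begin{definition}
Identify $V$ with $\RR^r$ through $B$. A set $\Xcal\subset V$ \emph{quadratically spans} $V$ if the pairs $(xx^\top-x'x'^\top,\,x-x')$ with $x,x'\in\Xcal$ span $\Sym(\RR^r)\times\RR^r$.
\end{definition}

Taking orthogonal complements, this says that $h_{A,w}$ is constant on $\Xcal$ only when $(A,w)=0$.

\begin{proposition}[{\citealp[Section~4.2]{wang2024}}]\label{prop:one}
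Let $\Xcal\subset V$, where $\dim V=r\ge1$, and let responses be unquantized.
\begin{enumerate}
\item If $\Xcal$ quadratically spans $V$, then $Q$ is determined by the responses of $r(r+1)/2$ users to $r+1$ suitably chosen pairs each.
\item Otherwise, whichever pairs from $\Xcal$ are shown to however many users, infinitely many matrices in $\Sym^+(\RR^r)$ are consistent with the responses.
\end{enumerate}
\end{proposition}

\subsection{Learning on several subspaces}

Now take subspaces $V_\lambda$, $\lambda\in\Lambda$, with orthonormal bases $B_\lambda\in\RR^{d\times r_\lambda}$ and subspace metrics $Q_\lambda=B_\lambda^\top MB_\lambda$. Define
\[
\Pi(A)=\big(B_\lambda^\top AB_\lambda\big)_{\lambda\in\Lambda},\qquad A\in\Sym(\RR^d).
\]

\begin{definition}
A set $\Xcal\subset\RR^d$ is \emph{subspace-clusterable} over $(V_\lambda)_{\lambda\in\Lambda}$ if $\Xcal\cap V_\lambda$ quadratically spans $V_\lambda$ for every $\lambda$, and the matrices $xx^\top$ with $x\in\bigcup_\lambda V_\lambda$ span $\Sym(\RR^d)$.
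\end{definition}

The first requirement lets us learn each $Q_\lambda$. The second is exactly what is needed to pass from these to $M$.

\begin{proposition}[{\citealp[Section~4.3]{wang2024}}]\label{prop:several}
For $M\in\Sym^+(\RR^d)$, these conditions are equivalent:
\begin{enumerate}
\item the matrices $xx^\top$ with $x\in\bigcup_\lambda V_\lambda$ span $\Sym(\RR^d)$;
\item $\Pi$ is injective;
\item no other matrix in $\Sym^+(\RR^d)$ has the same subspace metrics as $M$.
\end{enumerate}
\end{proposition}

Both propositions are proved in Appendix~\ref{app:exact}.

\section{Approximate recovery from noisy subspace metrics}
\label{sec:approx}

With binary responses, the subspace metrics can only be estimated, and the estimates need not be restrictions of a single matrix.

\paragraph{The two-stage algorithm} In its first stage, the algorithm of \citet{wang2024} computes an estimate $\hat Q_\lambda$ from the responses on each $V_\lambda$, using the convex program of \citet{canal2022}. Writing $\hat Q=(\hat Q_\lambda)_{\lambda\in\Lambda}$, the second stage computes
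\begin{equation}\label{eq:algorithm}
\hat M_{\LS}=\argmin_{A\in\Sym(\RR^d)}\|\Pi(A)-\hat Q\|,
\qquad
\hat M=\argmin_{A\succeq0}\|A-\hat M_{\LS}\| .
\end{equation}

\subsection{The recovery guarantee}

As in the original theorem \citep[Section~5.1]{wang2024}, the accuracy of the first stage is a hypothesis. Let $\sigma_{\min}(\Pi)=\min_{\|A\|=1}\|\Pi(A)\|$.

\begin{theorem}\label{thm:main}
Let $M\in\Sym^+(\RR^d)$, and let the items be subspace-clusterable over $(V_\lambda)_{\lambda\in\Lambda}$ with $|\Lambda|=n$. Let $0\le\gamma\le\varepsilon$, and let the $\hat Q_\lambda\in\Sym(\RR^{r_\lambda})$ be independent estimates such that
\[
\|\EE\hat Q_\lambda-Q_\lambda\|\le\gamma
\qquad\text{and}\qquad
\|\hat Q_\lambda-Q_\lambda\|\le\varepsilon\ \text{ almost surely.}
\]
Then $\sigma_{\min}(\Pi)>0$, and for each $p\in(0,1]$, the output of \eqref{eq:algorithm} satisfies
\begin{equation}\label{eq:main}
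\|\hat M-M\|\le\frac1{\sigma_{\min}(\Pi)}\left(\gamma\sqrt n+4\varepsilon\sqrt{\frac{d^2}{2}+\log\frac1p}\right)
\end{equation}
with probability at least $1-p$. In particular, \eqref{eq:original} holds with $c=4$.
\end{theorem}

The proof is in Appendix~\ref{app:main} and can be read on its own. Its main point is that, for the noise $\xi=\hat Q-\EE\hat Q$ and the orthogonal projection $P$ onto the range of $\Pi$,
\[
\sigma_{\min}(\Pi)\,\|\hat M-M\|\le\gamma\sqrt n+\|P\xi\|
\qquad\text{and}\qquad
\EE\, e^{\|P\xi\|^2/(16\varepsilon^2)}\le 2^{\operatorname{rank}(P)/2}.
\]
The second inequality depends on $P$ only through its rank. This is why we never need to track how much each subspace contributes to $\hat M_{\LS}$.

\begin{remark}[Independence]
The original statement leaves the independence of the $\hat Q_\lambda$ implicit, since each is computed from the responses on its own subspace. It is used in the original proof \citep[Appendix~E.1, first observation]{wang2024}, so Theorem~\ref{thm:main} assumes nothing extra. Remark~\ref{rmk:hoeffding} shows that it cannot be dropped.
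\end{remark}

\begin{remark}[The gain in the bound]
Dimension and confidence enter \eqref{eq:main} as a sum, whereas they enter \eqref{eq:original} as a product. For constant $p$, this removes a factor of order $\sqrt{\log d}$ from the noise term. For $p=e^{-d^2}$, it reduces that term from order $\varepsilon d^2$ to order $\varepsilon d$. Under the stated hypotheses, the remaining factor $d$ is necessary (Remark~\ref{rmk:sharp}).
\end{remark}

\section{Conclusion and future work}

The guarantee for combining subspace metrics follows from a bound on the projection of independent bounded noise, and that bound takes a few lines to prove directly. We have not addressed how many binary responses the first stage needs to reach given values of $\varepsilon$ and $\gamma$; see \citet{canal2022} and \citet{wang2024} for bounds on its error. As the number of subspaces grows, the term $\gamma\sqrt n$ dominates \eqref{eq:main}. A first stage with provably small bias, using few comparisons per user, would therefore be a natural next step.

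\appendix

\section{Proof for Section~\ref{sec:impossible}}
\label{app:impossible}

\begin{proof}[Proof of Theorem~\ref{thm:impossible}]
Fix $k$, and let $F$ be a maximal forest in the graph whose edges are the pairs of $D_k$. The differences along $F$ are linearly independent, so some $v_k'$ solves
\[
\langle v_k',x-x'\rangle=h_{M-M',v_k}(x)-h_{M-M',v_k}(x')\qquad\text{for all edges }(x,x')\text{ of }F.
\]
These equations say that $h_{M,v_k}-h_{M',v_k'}$ is constant on each tree of $F$. By maximality, the two items of any pair of $D_k$ lie in the same tree. Hence $D_k(M,v_k)=D_k(M',v_k')$.
\end{proof}

\section{Proofs for Section~\ref{sec:exact}}
\label{app:exact}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
By \eqref{eq:restrict}, we may take $V=\RR^r$.

(1) No nonzero linear function is constant on $\Xcal$, so $\Xcal$ contains affinely independent points $x_0,\dots,x_r$. Write $x=\sum_i\alpha_i(x)x_i$, where the $\alpha_i$ are affine functions summing to $1$, and put $C_x=xx^\top-\sum_i\alpha_i(x)x_ix_i^\top$. For any $v$, the linear terms cancel in
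\[
h_{Q,v}(x)-\sum_{i=0}^r\alpha_i(x)\,h_{Q,v}(x_i)=\langle Q,C_x\rangle .
\]
The left side is unchanged if $h_{Q,v}(x_0)$ is subtracted from every value of $h_{Q,v}$. So a user who compares each of $x_1,\dots,x_r,x$ with $x_0$ reveals $\langle Q,C_x\rangle$.

If a symmetric $A$ is orthogonal to $C_x$ for all $x\in\Xcal$, then $x^\top Ax$ agrees with an affine function on $\Xcal$. Some $h_{A,w}$ is then constant on $\Xcal$, which forces $A=0$. Hence $r(r+1)/2$ of these matrices $C_x$ form a basis of $\Sym(\RR^r)$. Assigning one user to each determines $Q$.

(2) Some $h_{A,w}$ with $(A,w)\ne0$ is constant on $\Xcal$. We may assume $A\neq0$: otherwise, replace this function by its square, $h_{ww^\top,0}$. Changing $Q$ to $Q+tA$ and each pseudo-ideal point $v_k$ to $v_k+tw$ changes no response, and $Q+tA$ is positive-definite for all small $t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:several}]
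A symmetric matrix is zero exactly when its quadratic form is. So $\Pi(A)=0$ if and only if $\langle A,xx^\top\rangle=x^\top Ax=0$ for all $x\in\bigcup_\lambda V_\lambda$. This proves $(1)\Leftrightarrow(2)$, and $(2)\Rightarrow(3)$ is immediate. If $(2)$ fails, take $A\ne0$ in $\ker\Pi$. For small $t\neq0$, the matrix $M+tA$ violates $(3)$.
\end{proof}

\section{Proof and additional remarks for Section~\ref{sec:approx}}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
If $\Pi(A)=0$, then $A$ is orthogonal to the spanning set $\{xx^\top:x\in\bigcup_\lambda V_\lambda\}$, so $A=0$. Thus $\sigma:=\sigma_{\min}(\Pi)>0$. Let $W$ be the range of $\Pi$ in $\Hcal=\prod_\lambda\Sym(\RR^{r_\lambda})$, let $N=\dim W\le d^2$, and let $P$ be the orthogonal projection onto $W$. Put $\xi=\hat Q-\EE\hat Q$. Its components $\xi_\lambda$ are independent and centered, with $\|\xi_\lambda\|\le\varepsilon+\gamma\le2\varepsilon$.

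\medskip\noindent\emph{Step 1: least squares is a projection.}
By \eqref{eq:algorithm}, $\Pi(\hat M_{\LS})=P\hat Q$. Also, $\hat M$ is the point nearest to $\hat M_{\LS}$ in a convex set containing $M$. So $\langle\hat M_{\LS}-\hat M,\,M-\hat M\rangle\le0$, which gives $\|\hat M-M\|\le\|\hat M_{\LS}-M\|$. Since $\Pi(M)\in W$ and $\|\EE\hat Q-\Pi(M)\|\le\gamma\sqrt n$,
\begin{equation}\label{eq:step1}
\sigma\|\hat M-M\|\le\|\Pi(\hat M_{\LS}-M)\|=\|P(\hat Q-\Pi(M))\|\le\gamma\sqrt n+\|P\xi\| .
\end{equation}
This settles the case $\varepsilon=0$, so assume $\varepsilon>0$.

\medskip\noindent\emph{Step 2: a fixed direction.}
On $[-a,a]$, the function $e^z$ lies below its chord, whose value at $0$ is $\cosh a$. A centered random variable $Z$ with $|Z|\le a$ therefore has $\EE e^Z\le\cosh a\le e^{a^2/2}$, where the last step compares power series using $(2j)!\ge2^jj!$. Given $w\in\Hcal$, apply this to $Z=\langle w_\lambda,\xi_\lambda\rangle$ with $a=2\varepsilon\|w_\lambda\|$. Multiplying over $\lambda$, by independence,
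\begin{equation}\label{eq:step2}
\EE\, e^{\langle w,\xi\rangle}\le e^{2\varepsilon^2\|w\|^2}.
\end{equation}

\medskip\noindent\emph{Step 3: a Gaussian direction.}
A standard normal variable $G$ has $\EE e^{tG}=e^{t^2/2}$ and $\EE e^{G^2/4}=\sqrt2$. Let $g$ be a standard Gaussian vector in $W$, independent of $\xi$, and note that $\langle g,\xi\rangle=\langle g,P\xi\rangle$. Exchanging the two expectations and using \eqref{eq:step2} with $w=g/(\sqrt8\,\varepsilon)$, we get
\[
\EE_\xi\, e^{\|P\xi\|^2/(16\varepsilon^2)}
=\EE_\xi\,\EE_g\, e^{\langle g,\xi\rangle/(\sqrt8\,\varepsilon)}
\le\EE_g\, e^{\|g\|^2/4}
=2^{N/2}\le e^{d^2/2}.
\]
By Markov's inequality, $\|P\xi\|^2\le16\varepsilon^2\big(d^2/2+\log(1/p)\big)$ with probability at least $1-p$. With \eqref{eq:step1}, this proves \eqref{eq:main}.

\medskip
Finally, $1/2\le\log2$ gives $d^2/2+\log(1/p)\le d^2\log(2d/p)$, so \eqref{eq:original} holds with $c=4$.
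\end{proof}

\subsection{Additional remarks}

The two examples below use general estimates that meet the error and bias bounds of Theorem~\ref{thm:main}. They make no claim about a particular first-stage method.

\begin{remark}[The case $d=1$]\label{rmk:hoeffding}
Take $d=1$, every $V_\lambda=\RR$, $\gamma=0$ and $M>\varepsilon>0$. Then $\sigma_{\min}(\Pi)=\sqrt n$, and $\hat M$ is the average of the $\hat Q_\lambda$. Up to constants, \eqref{eq:original} becomes Hoeffding's inequality. Any proof at this level of generality must therefore establish that inequality. Step~2 is the core of its usual proof, and the general case costs only a projection and a Gaussian average more. The same example shows that independence is needed: if $\hat Q_\lambda=M+\varepsilon s$ for one shared random sign $s$, then $|\hat M-M|=\varepsilon$ for every $n$, while both bounds tend to $0$.
\end{remark}

\begin{remark}[The factor $d$]\label{rmk:sharp}
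For $d\ge2$, take the lines spanned by the vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$, $i<j$. The components of $\Pi(A)$ are $A_{ii}$ and $\frac12(A_{ii}+A_{jj})\pm A_{ij}$, so
\[
\|\Pi(A)\|^2=\|A\|^2+\frac12\sum_{i<j}(A_{ii}+A_{jj})^2
\qquad\text{and}\qquad\sigma_{\min}(\Pi)=1 .
\]
Add an error $\varepsilon s_{ij}$ on the line through $e_i+e_j$, where the $s_{ij}$ are independent uniform signs, and no error on the other lines. Then $\gamma=0$. The entry $A_{ij}$ occurs in just two terms of the least squares objective, and minimizing over it gives $(\hat M_{\LS}-M)_{ij}=\varepsilon s_{ij}/2$. If $M$ is a large multiple of the identity, then $\hat M=\hat M_{\LS}$. Hence $\|\hat M-M\|\ge\frac\varepsilon2\sqrt{d(d-1)}$ for every choice of signs, which matches \eqref{eq:main} up to a constant factor whenever $p\ge e^{-d^2}$.
\end{remark}

\end{document}
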